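\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{Theorem}{Theorem}

\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\ip}[2]{\langle{#1},{#2}\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\operatorname{\mathbb{E}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}

\title{On the Optimal Reweighting of Matrix Products:\\
A Proof from a Single Inner Product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matrix product is a sum of rank-one terms, and may be approximated
by retaining a few of them with new weights. Belabbas and Wolfe
determined the best weights, and showed that the resulting squared
error is the sum of the entries of a Schur complement. In this paper,
we obtain both conclusions from one block matrix-vector product, which
shows that the residual of the proposed weights has the same inner
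product with the residual of every choice of weights. The proof uses
no auxiliary lemma, derivative, projection matrix or factorization.
It also gives uniqueness, and extends to linearly dependent terms. We
then derive the accompanying bounds for random and greedy subset
selection.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{L}{arge} matrices can often be replaced, at a modest loss
of accuracy, by a small sample of their rows or columns. Frieze et
al.~\cite{fkv} developed this idea for low-rank approximation. For
products, Drineas et al.~\cite{dkm} showed that $k$ column-row pairs,
suitably sampled and rescaled, give an estimate of $AB$ with expected
squared error at most $k^{-1}\norm{A}^2\norm{B}^2$. (All matrix norms
and inner products below are those of Frobenius, and $\one$ is a
vector of ones whose length is set by the context.)

In such a scheme, the weights are dictated by the sampling
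probabilities. Belabbas and Wolfe~\cite{bw} asked instead for the best
weights on a given set of pairs. Their main theorem expresses these
weights, and the error they leave, in terms of the entrywise product
$Q=(A^TA)\odot(BB^T)$. Its proof has two stages: the weights are found
by expanding and differentiating the squared error, and the error is
then evaluated by way of the Nystr\"om approximation of $Q$ and a lemma
on $\norm{AB}^2$.

In this paper, we replace both stages by one computation. Rather than
expanding the squared norm of an arbitrary residual, we take its inner
product with the residual claimed to be optimal. The unknown weights
drop out, which proves optimality, and the constant that remains is
the error formula.

Several lines of earlier work are close to ours. Lev-Ari~\cite{levari}
treated least-squares problems with a diagonal matrix unknown by
vectorization, and Biagioni et al.~\cite{bbb} used the Gram matrix of
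rank-one terms to shorten sums of tensors. Schur complements are known
to describe both the partial minima of quadratic
forms~\cite[App.~A.5.5]{bv},~\cite{lall} and the residuals of
orthogonal projections~\cite{aw,ekn}; see~\cite[Prop.~3]{em} for a
counterpart in kernel quadrature. Either description yields a proof
shorter than that of~\cite{bw}, and these two are the simplest earlier
routes we know of. Our ingredients are classical as well: we use the
orthogonality argument of Dirichlet's principle, applied to the vector
known in domain decomposition as a discrete harmonic
extension~\cite[Ch.~4]{tw}. The contribution is the economy of the
resulting proof, not a new principle.

We proceed as follows. Section~\ref{sec:background} fixes notation for
the Nystr\"om method, and Section~\ref{sec:products} describes the
residuals of a product approximation. In Section~\ref{sec:main} we
prove the theorem, and then apply it to subset selection.
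Section~\ref{sec:compare} compares the proof with its predecessors.

\section{The Nystr\"om Method and the Schur Complement}
\label{sec:background}

Consider a symmetric positive semi-definite matrix of order $n$, split
according to the index set $J=\{1,\ldots,k\}$ as
\begin{equation}
\label{eq:part}
Q=\begin{bmatrix}Q_J&Y\\Y^T&Z\end{bmatrix}.
\end{equation}
When $Q_J$ is invertible, the Nystr\"om approximation $\widetilde Q$ is
obtained on replacing $Z$ by $Y^TQ_J^{-1}Y$. It differs from $Q$ only
in that block, and there by the \emph{Schur complement}
\begin{equation*}
S_C(Q_J):=Z-Y^TQ_J^{-1}Y.
\end{equation*}
The main proof needs this definition, but no property of $S_C(Q_J)$ or
of $\widetilde Q$.

\section{Residuals of Matrix Product Approximations}
\label{sec:products}

Suppose $A\in\R^{m\times n}$ has columns $A_i$ and $B\in\R^{n\times p}$
has rows $B^i$, so that $AB=\sum_{i=1}^nA_iB^i$. We retain $k$ of these
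terms, and relabel so that their index set is $J=\{1,\ldots,k\}$.
Weights $v\in\R^k$ then leave the \emph{residual}
\begin{equation*}
R_v:=AB-\sum_{i\in J}v_iA_iB^i.
\end{equation*}
This is itself a linear combination of the $n$ terms $A_iB^i$, with
coefficient vector $(\one-v,\one)$. Only the first $k$ coefficients
depend on $v$, and so a vector whose first $k$ entries vanish has the
same inner product with all such coefficient vectors.

\section{Solving the Reweighting Problem in One Step}
\label{sec:main}

The following is Theorem~1 of~\cite{bw}, with uniqueness added. The
invertibility of $Q_J$ is implicit in the original statement; we
remove this hypothesis after the proof.

\begin{Theorem}[Belabbas--Wolfe]
\label{th:main}
Let $Q_{ij}:=\ip{A_i}{A_j}\ip{B^i}{B^j}$, partitioned as
in~\eqref{eq:part} with $Q_J$ invertible. Set
\begin{equation*}
r_i:=\sum_{j=1}^nQ_{ij}\quad(i\in J),\qquad w:=Q_J^{-1}r.
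\end{equation*}
Then $\widetilde{AB}:=\sum_{i\in J}w_iA_iB^i$ is the unique matrix
closest to $AB$ in the span of $\{A_iB^i\}_{i\in J}$, and
\begin{equation*}
\norm{AB-\widetilde{AB}}^2=\tr(S_C(Q_J)E),
\end{equation*}
where $E=\one\one^T$ has order $n-k$.
\end{Theorem}

\begin{IEEEproof}
The matrix $Q$ is the Gram matrix of the terms:
\begin{equation}
\label{eq:gram}
\ip{A_iB^i}{A_jB^j}=\sum_{s,t}A_{si}A_{sj}B_{it}B_{jt}=Q_{ij}.
\end{equation}
Since $r=Q_J\one+Y\one$, we have $\one-w=-Q_J^{-1}Y\one$. Hence, for
every $v\in\R^k$,
\begin{align}
\ip{R_v}{R_w}
&=\begin{bmatrix}\one-v\\\one\end{bmatrix}^T
  \begin{bmatrix}Q_J&Y\\Y^T&Z\end{bmatrix}
  \begin{bmatrix}-Q_J^{-1}Y\one\\\one\end{bmatrix}\notag\\
&=\begin{bmatrix}\one-v\\\one\end{bmatrix}^T
  \begin{bmatrix}0\\S_C(Q_J)\one\end{bmatrix}\notag\\
&=\tr(S_C(Q_J)E).\label{eq:key}
\end{align}
Taking $v=w$ shows that this constant is $\norm{R_w}^2$, which is the
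error formula. Therefore
\begin{equation}
\label{eq:excess}
\norm{R_v-R_w}^2=\norm{R_v}^2-\norm{R_w}^2,
\end{equation}
and so $\norm{R_v}>\norm{R_w}$ unless $R_v=R_w$.
\end{IEEEproof}

If $Q_J$ is singular, the theorem holds with the pseudoinverse $Q_J^+$
in place of $Q_J^{-1}$, both in $w$ and in $S_C(Q_J)$. Indeed,
by~\eqref{eq:gram}, $Q_Jz=0$ gives
$\norm{\sum_{i\in J}z_iA_iB^i}^2=0$, and hence $Y^Tz=0$. The columns of
$Y$ thus lie in the range of $Q_J$, so that $Q_JQ_J^+Y=Y$.
Equations~\eqref{eq:key} and~\eqref{eq:excess} now hold as before for
the weights $\one+Q_J^+Y\one$. These differ from $Q_J^+r$ by the null
vector $(I-Q_J^+Q_J)\one$ of $Q_J$, and so define the same matrix
$\widetilde{AB}$.

\subsection{Consequences for Subset Selection}

Theorem~\ref{th:main} is now fully proved. In~\cite{bw} it is followed
by error bounds for two ways of choosing $J$, and we show next that
these too can be reached quickly. Here $J$ is any subset of size $k$,
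with $1\le k<n$, and $\widetilde{AB}$ carries the optimal weights for
that subset.

\subsubsection{Random Selection}

The first rule, known as volume sampling, draws $J$ with probability
proportional to $\det(Q_J)$.

\begin{Theorem}
\label{th:random}
Let $Q$ have rank at least $k$ and eigenvalues
$\lambda_1\ge\cdots\ge\lambda_n$, and put $\tau:=\sum_{i>k}\lambda_i$.
Under volume sampling,
\begin{align}
\Ex\tr(S_C(Q_J))&\le(k+1)\tau,\label{eq:trace}\\
\Ex\norm{AB-\widetilde{AB}}^2&\le n\tau.\label{eq:random}
\end{align}
\end{Theorem}

Inequality~\eqref{eq:trace} is Theorem~2 of~\cite{bw}, and we prove it
by the argument of Deshpande et al.~\cite{drvw}. In~\cite{bw} it leads
to the bound $(n-k)(k+1)\tau$ on the expected squared error, which
exceeds that of~\eqref{eq:random} by $k(n-k-1)\tau$. The sharper bound
can also be read off from an exact formula of Belhadji et
al.~\cite[Sec.~4.1]{bbc}. We prove it directly by appending the target
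to the list of terms, a device used for regression in~\cite{dw}.

\begin{IEEEproof}
Write $e_j(M)$ for the sum of the principal minors of order $j$ of a
square matrix $M$; this is the $j$th elementary symmetric polynomial
in its eigenvalues. The sampling probabilities are then
$\det(Q_J)/e_k(Q)$. Any $k+1$ distinct indices include one larger than
$k$, whence
\begin{equation}
\label{eq:sym}
e_{k+1}(Q)\le\tau\,e_k(Q).
\end{equation}
If $\det(Q_J)=0$, the terms indexed by $J$ are linearly dependent, and
any family containing them has Gram determinant zero. Such subsets
therefore contribute nothing to the sums below.

For every other $J$, block elimination gives
\begin{equation*}
\det(Q_J)\tr(S_C(Q_J))=\sum_{i\notin J}\det(Q_{J\cup\{i\}}).
\end{equation*}
The sum over $J$ is $(k+1)e_{k+1}(Q)$, and~\eqref{eq:trace} follows
from~\eqref{eq:sym}.

Now append $AB$ as term number $n+1$. The enlarged list has Gram matrix
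$G=C^TQC$, where $C=[\,I\ \ \one\,]$. Since~\eqref{eq:key} does not
depend on $v$, the residual $R_w$ is orthogonal to each retained term.
Subtracting a combination of those terms from $AB$ preserves the Gram
determinant, so $\det(G_{J\cup\{n+1\}})=\det(Q_J)\norm{R_w}^2$. Summing
over $J$, we find
\begin{equation}
\label{eq:diff}
e_k(Q)\,\Ex\norm{R_w}^2=e_{k+1}(G)-e_{k+1}(Q).
\end{equation}
Write $CC^T=I+\one\one^T=UDU^T$, with $U$ orthogonal and
$D=\operatorname{diag}(n+1,1,\ldots,1)$. The matrices $G$, $QCC^T$ and
$(U^TQU)D$ have the same nonzero eigenvalues. The principal minors of
$U^TQU$ are nonnegative, and the factor $D$ multiplies each by $1$ or
by $n+1$. Hence $e_{k+1}(G)\le(n+1)e_{k+1}(Q)$, which together
with~\eqref{eq:sym} and~\eqref{eq:diff} proves~\eqref{eq:random}.
\end{IEEEproof}

\subsubsection{Deterministic Selection}

The second rule retains the $k$ indices for which
$\norm{A_i}\norm{B^i}$ is largest. Its worst-case bound is obtained
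in~\cite{bw} from entrywise estimates of the Schur complement, using
the Crabtree--Haynsworth identity and Fischer's inequality. It is
enough, however, to compare $w$ with the weights $v=\one$:
\begin{align*}
\norm{AB-\widetilde{AB}}\le\norm{R_{\one}}
&\le\sum_{i\notin J}\norm{A_i}\norm{B^i}\\
&\le\Bigl((n-k)\sum_{i\notin J}\norm{A_i}^2\norm{B^i}^2\Bigr)^{1/2}.
\end{align*}
The second step is the triangle inequality, as in the usual estimate
for unweighted truncation (see, e.g.,~\cite[Prop.~1]{llz}), and the
third is Cauchy--Schwarz. The last expression is the bound
of~\cite{bw}, and the greedy rule minimizes both sums.

\section{Comparison with Earlier Proofs}
\label{sec:compare}

Each of the proofs mentioned in Section~\ref{sec:intro} uses the
identity~\eqref{eq:gram} in some form. We conclude by listing what each
requires beyond it.

\emph{The original proof}~\cite{bw} expands the squared error into three
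traces, evaluates two of them, and sets a gradient to zero. It then
substitutes the solution, recognizes $\one^T\widetilde Q\one$, evaluates
the third trace in a separate lemma, and subtracts.

\emph{The proof by projection} arranges the vectorized terms as the
columns of a matrix $X$, and obtains $w$ from the theorem that the
normal equations characterize least-squares solutions. A second
argument is needed for the error. One forms $P=X_JQ_J^{-1}X_J^T$, checks
that $I-P$ is symmetric and idempotent, and identifies $X^T(I-P)X$ with
$Q-\widetilde Q$ block by block.

\emph{The proof by completing the square} first establishes the
two-sided factorization
\begin{equation*}
L^TQL=\begin{bmatrix}Q_J&0\\0&S_C(Q_J)\end{bmatrix},\quad
L=\begin{bmatrix}I&-Q_J^{-1}Y\\0&I\end{bmatrix},
\end{equation*}
or the equivalent identity of quadratic forms. It then changes
variables by $L$, and uses the positive definiteness of $Q_J$ to locate
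the minimum.

\emph{The present proof} multiplies $Q$ by one vector. Of the
factorization above, it computes only the action of $QL$ on $(0,\one)$;
the multiplication by $L^T$ and the change of variables are not needed,
and no expression quadratic in the unknown weights is expanded in
coordinates. The upper block of the product gives optimality, and the
lower block gives the error. The saving is most of the argument when
measured against~\cite{bw}, and a few steps when measured against the
other two routes, which are already short.

\end{document}
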